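# An Inverse Problem for the Fenchel Vector Dual: The Complexity of Pareto Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider vector problems in which $m$ objectives share $k$ divisible resources, each objective being a real-valued continuous convex function of its own share. The Fenchel vector dual of such a problem has $k$ effective multipliers. We determine asymptotically how large $k$ must be for every possible set of maximal elements of this dual to occur. This is the complexity problem for Pareto surfaces of Billera and Bixby. We prove that $m(m-1)/2$ resources always suffice and that in the worst case $m^2/2-O(m^{5/3}(\log m)^{4/3})$ are necessary, even if only arbitrarily good approximation is required. The best earlier lower bound known to us is $m$. If the attainable sets of all groups of objectives are prescribed, exponentially many resources can be necessary.

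**Key Words.** Fenchel duality, vector optimization, Pareto surface, resource allocation, market games

**AMS subject classification.** 90C29, 49N15, 91A12, 05D40

## 1 Introduction

Duality in multiobjective optimization describes the efficient values of a problem by means of weights and multipliers. The number of weights equals the number of objectives, while the number of multipliers depends on how the objectives are coupled. It is natural to ask how far this second number restricts the shape of the efficient set.

Vector duals based on linear scalarization go back to Breckner and Kolumbán [6] and Jahn [11], and a systematic account is given in [5]. For the minimization of $f+g\circ A$, Boţ, Dumitru and Wanka [4] constructed a dual in which every component of $f$ and $g$ is conjugated separately. For $A$ the identity and under a constraint qualification, they proved that it has the same set of maximal elements as two other Fenchel-type duals. We study the inverse problem: which sets of maximal elements occur, and how many rows must $A$ have to produce them?

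We treat the case in which separate conjugation decomposes the problem completely. Each of the $m$ objectives is a real-valued continuous convex function of its own share of $k$ resources, and $A$ adds up the shares. In this case the inverse problem turns out to be equivalent to an old question of mathematical economics.

Billera and Bixby [1] characterized the attainable sets of such problems, using on the order of $m^2$ resources. They called the least number of resources generating a set its *complexity*. Let $c(m)$ be the largest complexity of a set in $\mathbb R^m$. Kalai and Smorodinsky [12] proved that $c(m)\ge m$ for $m\ge3$ and that $c(3)=3$. Billera and Weber [3] found a dense family of sets of complexity at most $m(m-1)/2$. To our knowledge, it has remained open whether $c(m)$ grows faster than linearly.

Our main result is
$$\binom m2-O\big(m^{5/3}(\log m)^{4/3}\big)\ \le\ c(m)\ \le\ \binom m2 .$$
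The upper bound extends the estimate of [3] from a dense family to all attainable sets. The lower bound holds on a whole neighbourhood of a polyhedral set, so the density theorem of [3] is asymptotically sharp in the convex setting as well. Both proofs start from the dual in [4]. The upper bound imitates its constraint $\sum_i\lambda_it_i=0$. The lower bound compares, resource by resource, the dual solutions of many different scalarizations.

Section 2 fixes the notation and the problem. In Section 3 we compute the dual and its set of maximal elements, and Section 4 contains the upper bound. In Section 5 we derive a combinatorial restriction on the dual solutions, which already gives $c(m)\ge\lfloor m^2/4\rfloor$ for $m\geq 3$. The asymptotically sharp lower bound is proved in Section 6. Finally, Section 7 gives an exponential lower bound for the problem of prescribing all subproblems at once.

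## 2 Preliminary notions and results

### 2.1 Elements of convex analysis

Throughout, $m\ge2$ and $M=\{1,\dots,m\}$. We write $\leqq$ for the componentwise order and $e$ for the vector of ones of the appropriate dimension. The *support* of $\lambda\in\mathbb R^m_+$ is $\{i:\lambda_i>0\}$, and $\Lambda=\{\lambda\in\mathbb R^m_+:\lambda^Te=1\}$.

Let $\mathcal V_m$ be the family of all sets $V=C-\mathbb R^m_+$ with $C\subseteq\mathbb R^m$ nonempty, compact and convex. The support function $\sigma_V(\lambda)=\max_{y\in V}\lambda^Ty$ is finite and continuous on $\mathbb R^m_+$, and by separation
$$V=\{y\in\mathbb R^m:\lambda^Ty\le\sigma_V(\lambda)\ \ \forall\lambda\in\Lambda\}.\tag{1}$$
The set of *properly maximal* elements of $V$ is
$$\operatorname{PMax}V=\{y\in V:\lambda^Ty=\sigma_V(\lambda)\text{ for some }\lambda\in\operatorname{int}(\mathbb R^m_+)\}.$$
It determines $\sigma_V$ on $\operatorname{int}(\mathbb R^m_+)$, and therefore it determines $V$.

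Two sets $V,V'\in\mathcal V_m$ are *$\eta$-close* if $V-\eta e\subseteq V'$ and $V'-\eta e\subseteq V$. This means that their Hausdorff distance for the maximum norm is at most $\eta$. Density in $\mathcal V_m$ refers to this distance.

We need the following special case of the Kuhn-Tucker theorem.

**Theorem 1** *(cf. Theorem 28.2 in [13]) Let $\varphi$ be continuous and concave on a compact convex set $X$, and let $A$ be linear. If $Ax'\leqq b$ for some $x'\in\operatorname{ri}(X)$, then there exists $q\geqq0$ such that*
$$\max\{\varphi(x):x\in X,\ Ax\leqq b\}=\max_{x\in X}\{\varphi(x)+q^T(b-Ax)\}.$$

### 2.2 Problem formulation

Let $k\ge1$ and let $u_i:[0,1]^k\to\mathbb R$, $i\in M$, be continuous and concave. For $x=(x_1,\dots,x_m)\in(\mathbb R^k)^m$ put $f_i(x)=-u_i(x_i)$ if $x_i\in[0,1]^k$, and $f_i(x)=+\infty$ otherwise. Let $Ax=\sum_ix_i$, and let every $g_i$ be the indicator function of $\{e\}\subseteq\mathbb R^k$. The primal problem is
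$$(P^A)\qquad v\text{-}\min_x\big(f(x)+(g\circ A)(x)\big).$$
Its objective is finite exactly at the *allocations*, that is, the $x$ with $x_i\in[0,1]^k$ and $\sum_ix_i=e$. The number $x_{ir}$ is the share of resource $r$ given to objective $i$. We reverse signs, as in [1], and work with the *attainable set*
$$V(u)=\{y\in\mathbb R^m:\text{there is an allocation }x\text{ with }y_i\le u_i(x_i)\ \forall i\in M\}.$$
Such an $x$ is said to *attain* $y$. Concavity and compactness give $V(u)\in\mathcal V_m$.

**Definition 1** *The complexity $\operatorname{com}V$ of $V\in\mathcal V_m$ is the least $k\geq 1$ such that $V=V(u)$ for a problem with $k$ resources. We put $c(m)=\sup\{\operatorname{com}V:V\in\mathcal V_m\}$. By $c_0(m)$ we denote the least $k$ for which the sets of complexity at most $k$ are dense in $\mathcal V_m$.*

Clearly $c_0(m)\le c(m)$.

**Remark 1.** It is essential that the $u_i$ are real-valued, so that the constraints of the problem come from the resources alone. If $u_1$ could take the value $-\infty$, then $V$ could be encoded in $u_1$ and its domain, and $m-1$ resources would suffice.

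## 3 Duality for the scalarized and the vector problem

For $\lambda\in\mathbb R^m_+$ and $q\in\mathbb R^k$ define
$$\pi_i(\lambda_i,q)=\max_{z\in[0,1]^k}\{\lambda_iu_i(z)-q^Tz\},\qquad \Phi(\lambda,q)=q^Te+\sum_{i=1}^m\pi_i(\lambda_i,q).$$
If $x$ attains $y$, then
$$\varepsilon_i:=\pi_i(\lambda_i,q)+q^Tx_i-\lambda_iy_i\ge0\quad\forall i\in M,\qquad\sum_{i=1}^m\varepsilon_i=\Phi(\lambda,q)-\lambda^Ty.\tag{2}$$
In particular $\Phi(\lambda,q)\ge\sigma_{V(u)}(\lambda)$. Note also that
$$\varepsilon_i=q^Tx_i\qquad\text{if }\lambda_i=0\text{ and }q\geqq0.\tag{3}$$

**Theorem 2** *(scalar strong duality) For each $\lambda\in\mathbb R^m_+\setminus\{0\}$ there exists $q\in\mathbb R^k$ with $\Phi(\lambda,q)=\sigma_{V(u)}(\lambda)$. If some component of $\lambda$ vanishes, one can choose $q\geqq0$.*

**Proof.** Let $S$ be the support of $\lambda$, and suppose first that $S\ne M$. Unused resources can be given to an index outside $S$. Hence $\sigma_{V(u)}(\lambda)$ is the maximum of $\sum_{i\in S}\lambda_iu_i(x_i)$ subject to $x_i\in[0,1]^k$ and $\sum_{i\in S}x_i\leqq e$. Theorem 1, applied with $x_i'=e/m$, gives the required $q\geqq0$, because $\pi_i(0,q)=0$.

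If $S=M$, write $\sum_ix_i=e$ as two inequalities and take the difference of their multipliers. ■

The vector dual of [4] is
$$(D^A)\qquad v\text{-}\max_{(p,q,\lambda,t)\in\mathcal B}h(p,q,\lambda,t),\qquad h_i(p,q,\lambda,t)=-f_i^*(p_i)-g_i^*(q_i)+t_i,$$
where $\mathcal B$ is given by
$$\lambda\in\operatorname{int}(\mathbb R^m_+),\qquad\sum_{i=1}^m\lambda_i(p_i+A^*q_i)=0,\qquad\sum_{i=1}^m\lambda_it_i=0.$$
The next statement is a strong and converse duality result of a familiar type (cf. [4], [5]). We include its short proof.

**Proposition 3** *The set of maximal elements of $h(\mathcal B)\cap\mathbb R^m$ is $-\operatorname{PMax}V(u)$.*

**Proof.** Write $V=V(u)$. The value $f_i^*(p_i)$ is finite exactly when $p_i$ vanishes outside its $i$-th block. With $\bar q=\sum_j\lambda_jq_j$, the constraint then forces this block to be $-\bar q/\lambda_i$. Hence $\lambda_if_i^*(p_i)=\pi_i(\lambda_i,\bar q)$. Since $g_i^*(q_i)=q_i^Te$, we get $\lambda^Th=-\Phi(\lambda,\bar q)$, and varying $t$ produces every point of this hyperplane.

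The function $\Phi(\lambda,\cdot)$ is continuous and unbounded above, and its minimum is $\sigma_V(\lambda)$. Thus the negative of $h(\mathcal B)\cap\mathbb R^m$ is
$$E=\{y:\lambda^Ty\ge\sigma_V(\lambda)\text{ for some }\lambda\in\operatorname{int}(\mathbb R^m_+)\}=(\mathbb R^m\setminus V)\cup\operatorname{PMax}V,$$
where we used (1) and the continuity of $\sigma_V$.

No point of the open set $\mathbb R^m\setminus V$ is minimal in $E$. If $y\in\operatorname{PMax}V$, $y'\leqq y$ and $y'\neq y$, then $\lambda^Ty'<\sigma_V(\lambda)$ for all $\lambda\in\operatorname{int}(\mathbb R^m_+)$, so $y'\notin E$. The minimal elements of $E$ therefore form the set $\operatorname{PMax}V$. ■

So, apart from $\lambda$ and $t$, the dual depends on a single multiplier $\bar q\in\mathbb R^k$. Since $\operatorname{PMax}V$ determines $V$, the number $\operatorname{com}V$ is the least dimension of this multiplier for which the dual can have $-\operatorname{PMax}V$ as its set of maximal elements.

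## 4 A problem with a prescribed set of maximal elements

If $(\tau_{ij})$ is skew-symmetric, then $t_i=\sum_j\tau_{ij}\lambda_j$ satisfies the dual constraint $\sum_i\lambda_it_i=0$ for all $\lambda$ simultaneously. We store such a matrix in the allocation, using one resource for each pair of indices.

**Theorem 4** *Every $V\in\mathcal V_m$ satisfies $\operatorname{com}V\le\binom m2$. With $\binom m2$ resources the functions $u_i$ can be chosen nondecreasing and Lipschitz continuous.*

**Proof.** Write $V=C-\mathbb R^m_+$, and choose $R>0$ with $|y_i-y_j|\le R$ for all $y\in C$ and $i,j\in M$. Index the resources by the two-element subsets of $M$ and define
$$u_i(z)=\min_{\lambda\in\Lambda}\Big\{\sigma_V(\lambda)+R\sum_{j\ne i}\lambda_j\big(2z_{\{i,j\}}-1\big)\Big\}.$$
These functions are real-valued, concave, nondecreasing and Lipschitz continuous.

Let $x$ be an allocation, and put $\tau_{ij}=R(2x_{i,\{i,j\}}-1)$ for $i\ne j$. Then $\tau_{ij}+\tau_{ji}\le0$. For each $\lambda\in\Lambda$, using this same $\lambda$ in all $m$ minima, we obtain
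$$\sum_{i=1}^m\lambda_iu_i(x_i)\le\sigma_V(\lambda)+\sum_{i<j}\lambda_i\lambda_j(\tau_{ij}+\tau_{ji})\le\sigma_V(\lambda).$$
By (1), $V(u)\subseteq V$.

Conversely, let $y\in C$. Divide the resource $\{i,j\}$ between $i$ and $j$ according to $x_{i,\{i,j\}}=\frac12+\frac{y_i-y_j}{2R}$. This defines an allocation with $\tau_{ij}=y_i-y_j$, and
$$u_i(x_i)=\min_{\lambda\in\Lambda}\{\sigma_V(\lambda)+y_i-\lambda^Ty\}\ge y_i.$$
Hence $V\subseteq V(u)$. ■

## 5 The orders induced by the dual solutions

By (2) and (3), at an allocation which is nearly optimal for $\lambda$, the indices outside the support of $\lambda$ hold almost nothing of value. If an allocation is nearly optimal for many weights at once, a resource may therefore be unable to move. The following notion describes this situation.

**Definition 2** *Let $\mathcal S$ be a nonempty family of subsets of $M$, and let $\succeq_1,\dots,\succeq_k$ be total orders on $\mathcal S$. The $r$-th kernel of $S\in\mathcal S$ is*
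$$K_r(S)=\bigcap\{B\in\mathcal S:B\succeq_rS\}.$$
*A triple $(j,S,\mathcal T)$ with $j\in S\in\mathcal T\subseteq\mathcal S$ is called blocked if*
$$\bigcap\{B\in\mathcal T:B\succeq_rS\}=\{j\}\qquad\text{for every }r\text{ with }j\in K_r(S).$$

**Theorem 5** *Let $\mathcal S$ be a nonempty family of nonempty proper subsets of $M$, and for $S\in\mathcal S$ let $\lambda^S\in\Lambda$ have support $S$. Let $C$ be compact and convex, with $0\in C$ and $(\lambda^S)^Ty\le0$ for all $y\in C$ and $S\in\mathcal S$. Suppose that a problem with $k$ resources has an attainable set which is $\eta$-close to $C-\mathbb R^m_+$.*

*Then there exist total orders $\succeq_1,\dots,\succeq_k$ on $\mathcal S$ with the following property. If $(j,S,\mathcal T)$ is blocked and $y\in C$ satisfies $(\lambda^B)^Ty=0$ for all $B\in\mathcal T$, then*
$$-\lambda^S_jy_j\le2km\eta.$$

**Proof.** By Theorem 2, for each $B\in\mathcal S$ there is $q^B\geqq0$ with
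$$\Phi(\lambda^B,q^B)=\sigma_{V(u)}(\lambda^B)\le\eta.$$
Order $\mathcal S$ according to the $r$-th component of these multipliers, breaking ties arbitrarily. Thus $B\succeq_rS$ implies $q_r^B\ge q_r^S$.

For every $y\in C$ fix an allocation $x(y)$ attaining $y-\eta e$, and put
$$\varepsilon_i^B(y)=\pi_i(\lambda_i^B,q^B)+(q^B)^Tx_i(y)-\lambda_i^B(y_i-\eta).$$
Whenever $(\lambda^B)^Ty=0$, relations (2) and (3) give
$$0\le\varepsilon_i^B(y)\le2\eta\quad\forall i\in M,\qquad q_r^Bx_{ir}(y)\le2\eta\quad\forall i\notin B,\ \forall r.\tag{4}$$
In particular, (4) holds at the point $0$ for every $B\in\mathcal S$.

Now let $(j,S,\mathcal T)$ and $y$ be as in the statement. Subtracting $\varepsilon_j^S(0)$ from $\varepsilon_j^S(y)$ gives
$$-\lambda_j^Sy_j=\varepsilon_j^S(y)-\varepsilon_j^S(0)+\sum_{r=1}^kq_r^S\big(x_{jr}(0)-x_{jr}(y)\big).\tag{5}$$
We estimate the $r$-th term of the sum.

If $j\notin K_r(S)$, there is $B\in\mathcal S$ with $B\succeq_rS$ and $j\notin B$. By (4) at the point $0$, the term is at most $q_r^Bx_{jr}(0)\le2\eta$.

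If $j\in K_r(S)$, then for every $i\ne j$ there is $B\in\mathcal T$ with $B\succeq_rS$ and $i\notin B$. By (4) at the point $y$, we have $q_r^Sx_{ir}(y)\le q_r^Bx_{ir}(y)\le2\eta$. The term is therefore at most
$$q_r^S\big(1-x_{jr}(y)\big)=\sum_{i\ne j}q_r^Sx_{ir}(y)\le2(m-1)\eta.$$

Hence the right-hand side of (5) is at most $2\eta+2k(m-1)\eta\le2km\eta$. ■

A Pareto surface consisting of a single segment can already have quadratic complexity.

**Example 6** Let $m\ge3$, and split $M$ into sets $I$ and $J$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Let $y$ be equal to $1$ on $I$ and to $-1$ on $J$, and let $C$ be the segment $[0,y]$. We show that every set in $\mathcal V_m$ which is $m^{-3}$-close to $C-\mathbb R^m_+$ has complexity at least $\lfloor m^2/4\rfloor$.

Let $\mathcal S$ consist of the $\lfloor m^2/4\rfloor$ pairs $\{i,j\}$ with $i\in I$ and $j\in J$, each with weights $(\frac12,\frac12)$. Suppose that $k<|\mathcal S|$ resources suffice, and take the orders of Theorem 5. Some pair $S=\{i,j\}$, with $j\in J$, is the greatest element of none of these orders. Every kernel of $S$ then has at most one element, so $(j,S,\mathcal S)$ is blocked. It follows that $\frac12\le2km\cdot m^{-3}<\frac12$, a contradiction. □

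## 6 The asymptotically sharp lower bound

To pass from $m^2/4$ to $m^2/2$ we use larger supports. Their family must be sparse on small sets, so that the vectors $y$ needed in Theorem 5 exist. It must also have members in all large sets, so that blocked triples exist. We obtain both properties by a random construction in the manner of Erdős [8]. In this section
$$s=\lceil\log_2m\rceil+1,\qquad\ell=\big\lceil(sm^2)^{1/3}\big\rceil,\qquad v=2s\ell,\qquad\delta=64v.$$

**Lemma 7** *If $\delta<m$, there exists a nonempty family $\mathcal S$ of $s$-element subsets of $M$ with the following properties.*

*a) Every nonempty $U\subseteq M$ with $|U|\le v$ contains at most $|U|-1$ members of $\mathcal S$.*

*b) Let $j\in M$, let $W\subseteq M\setminus\{j\}$ with $|W|\ge32v$, and let $\Gamma$ be a set of at most $|W|^2/(2s^2)$ two-element subsets of $M$. Then there is $S\in\mathcal S$ such that $j\in S$, $S\setminus\{j\}\subseteq W$, and $S\setminus\{j\}$ contains no member of $\Gamma$.*

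**Proof.** Include each $s$-element set independently with probability $\theta=1\big/\big(4m\binom vs\big)$.

A given set of size $i\le v$ contains at least $i$ chosen sets with probability at most $\big(\theta\binom vs\big)^i=(4m)^{-i}$. There are at most $m^i$ sets of size $i$. Hence a) fails with probability at most $\sum_{i\ge1}4^{-i}=1/3$.

Fix $j,W,\Gamma$ as in b). A uniformly chosen $(s-1)$-element subset of $W$ contains a given pair with probability at most $s^2/|W|^2$. So at least half of these subsets contain no member of $\Gamma$. The number of candidates for $S$ is therefore at least
$$\frac12\binom{32v}{s-1}\ge\frac{32^{s-1}}2\binom v{s-1}\ge\frac{m^4}2\binom vs,$$
since $32^{s-1}\ge m^5$ and $\binom vs\le m\binom v{s-1}$. The probability that no candidate is chosen is at most $\exp(-m^3/8)$.

There are at most $2^{m^2}$ triples $(j,W,\Gamma)$, and $m>\delta>8$. Thus b) fails with probability at most $2^{m^2}\exp(-m^2)<1/2$. Some family therefore has both properties. It is nonempty by b), applied with $W=M\setminus\{j\}$ and $\Gamma=\emptyset$. ■

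The next lemma is the combinatorial centre of the proof. Its last step is related to Dushnik's counting argument for families of linear orders [7].

**Lemma 8** *Let $1\le k\le\binom m2-m\delta$, and let $\mathcal S$ be as in Lemma 7. For any $k$ total orders on $\mathcal S$ there is a blocked triple $(j,S,\mathcal T)$ such that the union of the members of $\mathcal T$ has at most $v$ elements.*

**Proof.** Note that the assumption on $k$ implies $\delta<m$.

*Choice of $j$.* For fixed $r$, the kernels $K_r(S)$ form a chain under inclusion. The largest of them is the $\succeq_r$-greatest member of $\mathcal S$, which we denote by $H_r$. Let $L_r$ be the smallest of these kernels having at least two elements. Call $i$ and $j$ *partners* if $\{i,j\}=L_r$ for some $r$.

Let $W_j$ be the set of indices $i\ne j$ which are not partners of $j$. Put $w_j=|W_j|$ and $d_j=|\{r:j\in H_r\}|$. Then
$$\sum_{j=1}^mw_j\ge m(m-1)-2k\ge2m\delta,\qquad\sum_{j=1}^md_j=sk\le\frac{sm^2}2.$$
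Consequently some $j$ satisfies $w_j\ge\delta+2\delta d_j/(sm)$. Fix it, and write $w=w_j$ and $d=d_j$. We have $w\ge\delta$ and $d\le smw/(2\delta)$.

Since $\ell^3\ge sm^2$ and $m\ge s$, we have $\ell^2\ge sm$, and so $\delta^2\ge4s^3m$. Together with $\delta\le w\le m$ and $\delta=128s\ell$, this gives
$$d\le\frac{w^2}{8s^2}\qquad\text{and}\qquad d\le\frac{sm^2}{2\delta}\le\frac{\ell^2}s.\tag{6}$$

*Choice of $\ell$ candidates for $S$.* For every $r$ with $j\in H_r$ and $|L_r\setminus\{j\}|\ge2$, choose a two-element subset of $L_r\setminus\{j\}$. Let $\Gamma$ be the set of chosen pairs, so that $|\Gamma|\le d$.

We successively select $S_1,\dots,S_\ell\in\mathcal S$ containing $j$, such that the sets $S_a\setminus\{j\}$ are pairwise disjoint, lie in $W_j$ and contain no member of $\Gamma$. At each step the unused part $W$ of $W_j$ satisfies
$$|W|\ge w-s\ell\ge w/2\ge32v,$$
and $|\Gamma|\le|W|^2/(2s^2)$ by (6). Hence Lemma 7 b) provides the next set.

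We claim that, for all $a$ and $r$,
$$j\in K_r(S_a)\quad\Longrightarrow\quad K_r(S_a)=\{j\}.\tag{7}$$
Otherwise $j\in H_r$ and $L_r\subseteq K_r(S_a)\subseteq S_a$. If $L_r=\{i,j\}$ for some $i$, then $S_a$ contains a partner of $j$. In every other case $|L_r\setminus\{j\}|\ge2$, and $S_a\setminus\{j\}$ contains a member of $\Gamma$. Both are impossible.

*Choice of $S$ and $\mathcal T$.* Assign each of the $d$ indices $r$ with $j\in H_r$ to the $\succeq_r$-greatest set among $S_1,\dots,S_\ell$. One of these sets, which we call $S$, receives at most $d/\ell$ indices.

Start with $\mathcal T=\{S_1,\dots,S_\ell\}$, and consider any $r$ with $j\in K_r(S)$. Then $j\in H_r$, so $r$ has been assigned to one of the sets.

If $r$ is assigned to $S_a\ne S$, then $S_a\succeq_rS$ and $S_a\cap S=\{j\}$. The condition of Definition 2 thus holds for $r$.

If $r$ is assigned to $S$, then by (7) for every $i\in S\setminus\{j\}$ there is $B\in\mathcal S$ with $B\succeq_rS$ and $i\notin B$. After adding these at most $s-1$ sets to $\mathcal T$, the condition holds for $r$.

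Enlarging $\mathcal T$ does not destroy the condition for any such $r$, because all sets $B\succeq_rS$ contain $j$. The resulting triple is therefore blocked. By (6), $|\mathcal T|\le\ell+sd/\ell\le2\ell$, so the union of its members has at most $2s\ell=v$ elements. ■

**Theorem 9** *There exist a polyhedral set $V\in\mathcal V_m$ and $\eta>0$ such that every $V'\in\mathcal V_m$ which is $\eta$-close to $V$ satisfies*
$$\operatorname{com}V'>\binom m2-128\,ms\ell.$$

**Proof.** The right-hand side equals $\binom m2-m\delta$, and we may assume that it is at least $1$. Take $\mathcal S$ from Lemma 7. Its members are proper subsets of $M$, since $s<\delta<m$.

Choose positive numbers $\mu_i^S$, for $i\in S\in\mathcal S$, which are algebraically independent over $\mathbb Q$. Put $\mu_i^S=0$ for $i\notin S$, and let $\lambda^S$ be the multiple of $\mu^S$ which lies in $\Lambda$.

We claim that whenever $j\in U\subseteq M$ and $|U|\le v$, there is a vector $y=y^{U,j}\in\mathbb R^m$ with
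$$y_j=-1,\qquad(\lambda^B)^Ty=0\ \text{ for }B\in\mathcal S,\ B\subseteq U,\qquad(\lambda^B)^Ty\le0\ \text{ for all }B\in\mathcal S.\tag{8}$$
By Lemma 7 a), any $a\ge1$ members of $\mathcal S$ contained in $U$ cover at least $a+1$ elements, hence at least $a$ elements of $U\setminus\{j\}$. By Hall's theorem [9], the members contained in $U$ have distinct representatives in $U\setminus\{j\}$.

Consider the matrix $(\mu_i^B)$ whose rows are indexed by these members and whose columns are indexed by $U\setminus\{j\}$. Its minor on the columns of the representatives is a nonzero integer polynomial in the chosen numbers, so it does not vanish. The matrix thus has full row rank, and the equations in (8) can be solved on $U$ with $y_j=-1$. If $U$ contains no member of $\mathcal S$, there is nothing to solve. Every other member of $\mathcal S$ meets $M\setminus U$, so sufficiently negative values on $M\setminus U$ ensure the inequalities. This proves the claim.

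Let $C$ be the convex hull of $0$ and the finitely many vectors $y^{U,j}$. Put
$$V=C-\mathbb R^m_+,\qquad\eta=m^{-3}\min\{\lambda_i^S:i\in S\in\mathcal S\}.$$
Suppose that a set which is $\eta$-close to $V$ is generated with $k\le\binom m2-m\delta$ resources. Theorem 5 provides $k$ orders on $\mathcal S$. For these, Lemma 8 provides a blocked triple $(j,S,\mathcal T)$ such that the union $U$ of the members of $\mathcal T$ has at most $v$ elements. Applying the estimate of Theorem 5 to $y^{U,j}$, we obtain
$$\lambda_j^S\le2km\eta<m^3\eta\le\lambda_j^S,$$
which is a contradiction. ■

Theorem 4, Example 6 and Theorem 9 together give the main result.

**Theorem 10** *For all $m\ge3$ it holds*
$$\max\Big\{\Big\lfloor\frac{m^2}4\Big\rfloor,\ \binom m2-128\,ms\ell\Big\}\le c_0(m)\le c(m)\le\binom m2.$$
*In particular, both $c(m)$ and $c_0(m)$ are equal to $\frac12m^2-O\big(m^{5/3}(\log m)^{4/3}\big)$.*

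**Remark 2.** The constants have not been optimized, and the second lower bound exceeds the first only for very large $m$. We do not determine the exact value of $c(m)$ for $m\ge4$.

## 7 Prescribing the attainable sets of all subproblems

Suppose now that objective $i$ brings its own stock $b_i\in\mathbb R^k_+$, where $\sum_ib_i=e$. Each nonempty group $G\subseteq M$ then defines a subproblem with the attainable set
$$V_G=\Big\{y\in\mathbb R^G:\ y_i\le u_i(x_i)\ \forall i\in G\ \text{ for some }x_i\in[0,1]^k\text{ with }\sum_{i\in G}x_i=\sum_{i\in G}b_i\Big\}.$$
The family $(V_G)_G$ is a market game without side payments (cf. [2]). For the market games with side payments of Shapley and Shubik [14], Hart [10] proved that $m-1$ commodities always suffice. Without side payments there is no polynomial bound. The proof uses the fact that, with separate conjugates, one multiplier gives dual bounds for all subproblems.

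**Theorem 11** *Let $m=2\nu+1$ with $\nu\ge4$, and let $N=\binom\nu{\lfloor\nu/2\rfloor}$. There is a family $(V_G)_G$ generated with $N$ resources and polyhedral concave functions which cannot be generated with fewer resources, whatever the stocks and the real-valued continuous concave functions.*

**Proof.** Let $T_1,\dots,T_N$ be the subsets of $\{1,\dots,\nu\}$ of size $\lfloor\nu/2\rfloor$. Divide $M\setminus\{m\}$ into the blocks $B_\alpha=\{2\alpha-1,2\alpha\}$.

For $\rho\in\{1,\dots,N\}$ define $\lambda^\rho,a^\rho\in\mathbb R^m_+$ as follows. On each block $B_\alpha$ with $\alpha\in T_\rho$, let $\lambda^\rho=(\rho,1)$ and $a^\rho=(\rho^2,0)$. Let $a_m^\rho=1$, and let all other entries of both vectors be zero. With $R=2N^2$, put
$$b_{i\rho}=a_i^\rho+R\lambda_i^\rho,\qquad u_i(z)=\min\Big(\{R\}\cup\{z_\rho/\lambda_i^\rho-R:\lambda_i^\rho>0\}\Big),\quad z\in\mathbb R^N_+.$$
A change of units makes the total stock equal to $e$. The $u_i$ take values in $[-R,R]$, and a vector $y\in[-R,R]^G$ belongs to $V_G$ exactly when
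$$\sum_{i\in G}(\lambda_i^\kappa y_i-a_i^\kappa)\le0\qquad\forall\kappa\in\{1,\dots,N\}.\tag{9}$$

For $\zeta\in\{0,1\}$ let $y(\rho,\zeta)=(2\rho,\zeta-\rho^2)$. Placed on $B_\alpha$, this vector contributes $\zeta-(\rho-\kappa)^2$ to the sum in (9) if $\alpha\in T_\kappa$, and $0$ otherwise. The index $m$ contributes $-1$. Therefore
$$y(\rho,0)\in V_{B_\alpha},\qquad\big(y(\rho,1),0\big)\in V_{B_\alpha\cup\{m\}},\tag{10}$$
and, whenever $\alpha\in T_\rho\setminus T_{\rho'}$ and $\beta\in T_{\rho'}\setminus T_\rho$,
$$\big(y(\rho,1),y(\rho',1),0\big)\in V_{B_\alpha\cup B_\beta\cup\{m\}}.\tag{11}$$

From now on, let $u_i$ and $b_i$ be any data with $k$ resources generating the same family. For each $\rho$, choose $q^\rho\geqq0$ for $\lambda^\rho$ by Theorem 2, and put
$$\gamma^\rho(G)=\sum_{i\in G}\big(\pi_i(\lambda_i^\rho,q^\rho)+(q^\rho)^Tb_i\big).$$
As in (2) and (3), if $(x_i)_{i\in G}$ attains $y\in V_G$, then
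$$\gamma^\rho(G)-\sum_{i\in G}\lambda_i^\rho y_i\ \ge\sum_{i\in G,\ \lambda_i^\rho=0}(q^\rho)^Tx_i\ \ge\ 0.\tag{12}$$

By (10) and (12), for $\alpha\in T_\rho$ we have $\gamma^\rho(B_\alpha)\ge\rho^2$ and $\gamma^\rho(B_\alpha\cup\{m\})\ge\rho^2+1$. For $\alpha\notin T_\rho$ we have $\gamma^\rho(B_\alpha)\ge0$. On the other hand, (9) gives
$$\gamma^\rho(M)=\sigma_{V_M}(\lambda^\rho)\le1+|T_\rho|\rho^2.$$
Partition $M$ into $B_\alpha\cup\{m\}$, for some $\alpha\in T_\rho$, and the remaining blocks. The lower bounds for these parts add up to $1+|T_\rho|\rho^2$, so all of them are equalities. Since there are at least two choices of $\alpha$, it follows that
$$\gamma^\rho(B_\alpha)=\rho^2\ \ (\alpha\in T_\rho),\qquad\gamma^\rho(B_\alpha)=0\ \ (\alpha\notin T_\rho),\qquad\gamma^\rho(\{m\})=(q^\rho)^Tb_m=1.$$
Hence for each $\rho$ there is a resource $r=r(\rho)$ with $q_r^\rho>0$ and $b_{mr}>0$.

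Suppose that $r(\rho)=r(\rho')=r$ with $\rho\ne\rho'$. Since $T_\rho$ and $T_{\rho'}$ are distinct sets of the same size, we can choose $\alpha$ and $\beta$ as in (11). Take an allocation of the group $B_\alpha\cup B_\beta\cup\{m\}$ attaining the vector in (11). The left-hand side of (12) vanishes for both $\rho$ and $\rho'$. So the group's whole stock of resource $r$ is held by $B_\alpha$, and it is also held by $B_\beta$. This is impossible, because that stock is positive.

Thus $\rho\mapsto r(\rho)$ is injective, and $k\ge N$. ■

## References

[1] Billera, L.J., Bixby, R.E. (1973): *A Characterization of Pareto Surfaces*, Proceedings of the American Mathematical Society, 41, 261-267.

[2] Billera, L.J., Bixby, R.E. (1973): *A Characterization of Polyhedral Market Games*, International Journal of Game Theory, 2, 253-261.

[3] Billera, L.J., Weber, R.J. (1979): *Dense Families of Low-Complexity Attainable Sets of Markets*, Journal of Mathematical Economics, 6 (1), 67-73.

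[4] Boţ, R.I., Dumitru, A., Wanka, G. (2006): *A New Fenchel Dual Problem in Vector Optimization*, Preprint 2006-18, Faculty of Mathematics, Chemnitz University of Technology.

[5] Boţ, R.I., Grad, S.-M., Wanka, G. (2009): *Duality in Vector Optimization*, Springer Verlag, Berlin.

[6] Breckner, W., Kolumbán, I. (1969): *Konvexe Optimierungsaufgaben in Topologischen Vektorräumen*, Mathematica Scandinavica, 25, 227-247.

[7] Dushnik, B. (1950): *Concerning a Certain Set of Arrangements*, Proceedings of the American Mathematical Society, 1, 788-796.

[8] Erdős, P. (1959): *Graph Theory and Probability*, Canadian Journal of Mathematics, 11, 34-38.

[9] Hall, P. (1935): *On Representatives of Subsets*, Journal of the London Mathematical Society, 10, 26-30.

[10] Hart, S. (1982): *The Number of Commodities Required to Represent a Market Game*, Journal of Economic Theory, 27 (1), 163-169.

[11] Jahn, J. (1983): *Duality in Vector Optimization*, Mathematical Programming, 25, 343-353.

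[12] Kalai, E., Smorodinsky, M. (1975): *On a Game Theoretic Notion of Complexity for Compact Convex Sets*, Proceedings of the American Mathematical Society, 49, 416-420.

[13] Rockafellar, R.T. (1970): *Convex Analysis*, Princeton University Press, Princeton.

[14] Shapley, L.S., Shubik, M. (1969): *On Market Games*, Journal of Economic Theory, 1, 9-25.
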